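# Monotone Rejection for Tempered Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tempered Lévy process can be simulated by drawing increments of the original process and rejecting some of them. We ask whether larger increments must be rejected more often when larger jumps are tempered more strongly. For stable subordinators this holds exactly when $\alpha\le1/2$. For rotationally invariant stable processes, in every dimension, it holds exactly when $\alpha\le1$. For broad classes of subordinators and symmetric processes on the line, we give a necessary and sufficient condition on the Lévy density. For subordinators, the same condition decides whether Efron's monotonicity theorem holds. When rejection is monotone, $n$ iterations of the sampler need only $O(\sqrt n)$ density evaluations on average.

## 1 Introduction

Tempering thins the jumps of a Lévy process by replacing its Lévy measure $L$ with $gL$, where $0\le g\le1$. For stable processes, see Tweedie (1984) and Rosiński (2007). General processes were treated by Grabchak (2018). He showed that, if the discarded jumps have finite intensity $\eta$, then the densities of the original and tempered processes satisfy $\tilde f_t\le e^{\eta t}f_t$. One can therefore sample from $\tilde f_t$ by drawing from $f_t$ and accepting with probability
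$$
w_t=e^{-\eta t}\tilde f_t/f_t .
$$
Further exact methods for particular families are given in Grabchak (2020, 2026).

This sampler was described as discarding the increments that are too large. For Tweedie distributions the description is exact, since $w_t(x)=e^{-cx}$. In general, however, tempering acts on individual jumps, while the sampler sees only their sum. Our aim is to decide when $w_t$ is nonincreasing in $|x|$ for every $g$ that is nonincreasing in $|x|$. We obtain the following answers.

- For an $\alpha$-stable subordinator, this holds if and only if $\alpha\le1/2$.
- For a rotationally invariant $\alpha$-stable process on $\mathbb R^d$, it holds if and only if $\alpha\le1$.
- For a subordinator with a smooth log-convex Lévy density $\ell$, or a symmetric process on $\mathbb R$ with a completely monotone one, it holds if and only if a renormalized version of $(\ell*\ell)/\ell$ is nondecreasing.

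We are not aware of earlier work on this question, but several results are related. The classical theorems that carry likelihood ratio inequalities through convolutions assume log-concavity (Shaked and Shanthikumar, 2007), which non-Gaussian stable densities lack. The same assumption appears in the theorem of Efron (1965) that independent random variables increase stochastically with their sum. See Saumard and Wellner (2018) for extensions, and Fleurat (2024) for related couplings of random trees.

Simon (2011) proved that a positive stable density $f$ makes $f(e^x)$ log-concave if and only if $\alpha\le1/2$, and Simon (2014) studied the monotone likelihood ratio property of other stable laws on the line. In our setting, these results concern the limiting case of a constant $g$. We recover the first without using it. For lattice laws $u$, Rafferty, Chleboun, and Grosskinsky (2018) observed that Efron's property forces $u^{*n}/u$ to be nondecreasing. They showed that this fails for tails $n^{-b}$ with $b>3/2$, and they gave numerical evidence and a partial proof of monotonicity for heavier tails. For log-convex densities, we show that the case $n=2$ of their condition is already sufficient.

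The idea of the proof is to replace the process by a random walk and to run the walk backward from its endpoint. If $(u*u)/u$ is nondecreasing, where $u$ is the density of a step, then the first backward step is stochastically monotone. This makes the next convolution ratio nondecreasing, and an induction follows. In the rotationally invariant case we also need three inequalities for spherical means.

Section 2 sets up the problem, and Section 3 treats random walks. The general criterion is proved in Section 4, and the thresholds for stable processes in Section 5. Section 6 returns to the sampler.

We write $\lambda(\varphi)=\int\varphi\,\mathrm d\lambda$, and $\pi^{*n}$ for a convolution power. The first coordinate vector is $e_1$, and $c_d$ is the surface area of $\mathbb S^{d-1}$, with $c_1=2$. For a function $v$ on $(0,\infty)$ and $a\in(0,\infty]$, we set $v^a=v1_{(0,a]}$. A positive kernel $K$ is TP$_2$ if $K(x',y)/K(x,y)$ is nondecreasing in $y$ whenever $x<x'$.

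## 2 Tempered Lévy Processes and the Likelihood Ratio Order

Let $X$ be a Lévy process on $\mathbb R^d$ with no Gaussian part and with Lévy measure
$$
L(B)=\int_{\mathbb S^{d-1}}\int_0^\infty 1_B(r\xi)k(r)\,\mathrm dr\,\sigma(\mathrm d\xi),\qquad \int_0^\infty k(r)\,\mathrm dr=\infty .
$$
Let $\mu^t$ be the law of $X_t$, and let $e^{tC_\mu}$ be its characteristic function. We consider two cases.

**Case S.** Here $d=1$, $\sigma=\delta_1$, and $k$ is positive, $C^2$, and log-convex. The process is a subordinator without drift, so $C_\mu(z)=\int(e^{izx}-1)L(\mathrm dx)$.

**Case R.** Here $\sigma$ is the uniform probability measure and $k$ is completely monotone. The process is rotationally invariant, so $C_\mu(z)=\int(\cos\langle z,x\rangle-1)L(\mathrm dx)$.

In both cases $k$ is log-convex and nonincreasing. We identify a function $v$ on $(0,\infty)$ with $v(x)1_{[x>0]}$ in Case S and with $v(|x|)$ in Case R. Convolutions are understood in this sense. The density of $L$ is then $\ell=k$ in Case S and $\ell(r)=k(r)/(c_dr^{d-1})$ in Case R.

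We use tempering functions $g(x)=q(|x|)$ that satisfy the following assumptions.

**A1.** The function $q:(0,\infty)\to[0,1]$ is nonincreasing.

**A2.** $\eta:=\int_0^\infty(1-q(r))k(r)\,\mathrm dr<\infty$.

The tempered law $\tilde\mu^t$ is obtained by replacing $L$ with $gL$ in the formula for $C_\mu$. An infinite, absolutely continuous Lévy measure gives absolutely continuous marginals (Sato, 1999, Theorem 27.7). Hence $\mu^t$ and $\tilde\mu^t$ have densities $f_t$ and $\tilde f_t$. Since $\ell>0$, the function $f_t$ is positive almost everywhere on $(0,\infty)$. We call $w_t=e^{-\eta t}\tilde f_t/f_t$ the *acceptance function*. We say that $X$ has *monotone rejection* if $w_t$ has a nonincreasing version for every $t>0$ and every $q$ satisfying A1 and A2.

For finite measures $\lambda$ and $\lambda'$, write $\lambda\preceq\lambda'$ if
$$
\lambda(\varphi_2)\lambda'(\varphi_1)\le\lambda(\varphi_1)\lambda'(\varphi_2)
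$$
whenever $\varphi_1,\varphi_2\in C_c(0,\infty)$ are nonnegative and the support of $\varphi_1$ lies to the left of that of $\varphi_2$. This is the likelihood ratio order of the radial parts, and it is preserved under weak limits.

Suppose that $\lambda=v\lambda'$, where $\lambda'$ has an almost everywhere positive density. By Lebesgue's differentiation theorem, $\lambda\preceq\lambda'$ if and only if $v$ has a nonincreasing version. Likewise, $\lambda'\preceq\lambda$ if and only if $v$ has a nondecreasing version. In particular, $w_t$ is nonincreasing exactly when $\tilde\mu^t\preceq\mu^t$.

We also note that, if $0\le q_j\le 1$ and $q_j\to q$ almost everywhere, then the corresponding laws $\tilde\mu_j^t$ converge weakly to $\tilde\mu^t$. This follows from dominated convergence in the exponent, and it does not require A2.

**Lemma 1.** *Fix $t>0$, and let $\pi_n$ be probability measures with $\pi_n^{*n}\to\mu^t$ weakly. Assume that $(g\pi_n)^{*n}\preceq\pi_n^{*n}$ for all $n$ and all continuous $q$ that satisfy A1 and equal $1$ near the origin. Then $\tilde\mu^t\preceq\mu^t$ for every $q$ satisfying A1 and A2.*

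*Proof.* The characteristic functions $\hat\pi_n^{\,n}$ converge locally uniformly to $e^{tC_\mu}$, so $n(\hat\pi_n-1)\to tC_\mu$. Thus the compound Poisson laws with Lévy measures $n\pi_n$ converge to $\mu^t$. It follows that $n\pi_n(\varphi)\to tL(\varphi)$ for every bounded continuous $\varphi$ that vanishes near the origin (Sato, 1999, Theorem 8.7). For $q$ as in the hypothesis, this gives
$$
n\big(\widehat{g\pi_n}(z)-1\big)\to tC_\mu(z)-t\int e^{i\langle z,x\rangle}(1-g(x))L(\mathrm dx)=tC_{\tilde\mu}(z)-t\eta .
$$
Hence $(g\pi_n)^{*n}\to e^{-\eta t}\tilde\mu^t$ weakly, and so $\tilde\mu^t\preceq\mu^t$. Every $q$ satisfying A1 is an almost everywhere limit of such functions, and a second passage to the limit completes the proof. ∎

## 3 Random Walks

In this section $Y_1,Y_2,\dots$ are iid copies of $R\xi$, where $\xi\sim\sigma$ and $R$ is independent of $\xi$ with probability density $\kappa$ on $(0,\infty)$. We assume that $\kappa$ is positive and log-convex in Case S, and completely monotone in Case R. Let $u_n$ be the density of $S_n=Y_1+\dots+Y_n$, and set $u=u_1$.

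Suppose that two integrable functions are bounded outside every neighborhood of the origin. Then their convolution has the same property and is continuous away from the origin. To see this, split each function at radius $\delta$: on $|x|>2\delta$, only convolutions of an $L^1$ function with an $L^\infty$ function remain. In particular, each $u_n$ is continuous and positive on $(0,\infty)$. In Case R, $u_n$ is also nonincreasing, since it is a convolution of radially nonincreasing functions.

In Case R, define the spherical mean
$$
M(v;r,s)=\mathrm E\,v(|r\xi-s\xi'|),
$$
where $\xi$ and $\xi'$ are independent and uniform. It is symmetric in $r$ and $s$.

**Lemma 2.** *In Case R, fix $r>0$ and $a\in(0,\infty]$. As functions of $s$:*

1. *$M(u^a;r,s)/u(s)$ is nonincreasing on $(r,\infty)$;*
2. *$M(u;r,s)$ is nondecreasing on $(0,r)$;*
3. *$M(u^a;r,s)$ is nondecreasing on $\{s\in(0,r):r^2+s^2\ge a^2\}$.*

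*Proof.* Let $r<s$, and parametrize the sphere of radius $s$ by the rays from the interior point $re_1$. The ray with direction $\omega$ meets the sphere at distance
$$
\rho=m-r\omega_1,\qquad m=\sqrt{s^2-r^2(1-\omega_1^2)} .
$$
The cosine of its angle with the normal is $m/s$, so the surface element is $\rho^{d-1}(s/m)\,\mathrm d\omega$. With $\omega$ uniform, we get
$$
M(u^a;r,s)=\frac1{c_ds^{d-1}}\,\mathrm E\Big[\frac sm\,\kappa^a(m-r\omega_1)\Big].\tag{1}
$$
This also holds when $d=1$.

For the first part, set $c=r|\omega_1|<m$. Pairing $\omega$ with $-\omega$ gives
$$
\frac{M(u^a;r,s)}{u(s)}=\mathrm E\Big[\frac sm\cdot\frac{\kappa(m)}{\kappa(s)}\cdot\frac{\kappa^a(m-c)+\kappa^a(m+c)}{2\kappa(m)}\Big].
$$
We check that each factor is nonincreasing in $s$. This is clear for $s/m$. For the second factor, the function $\gamma=-\kappa'/\kappa$ is nonnegative and nonincreasing. Since $m\le s$ and $\partial_sm=s/m\ge1$, the logarithmic derivative of this factor is $\gamma(s)-\gamma(m)s/m\le0$.

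For the third factor, write $\kappa(m)=\int e^{-\lambda m}\nu(\mathrm d\lambda)$. The ratios
$$
\frac{\kappa(m-c)+\kappa(m+c)}{2\kappa(m)}\qquad\text{and}\qquad\frac{\kappa(m-c)}{2\kappa(m)}\tag{2}
$$
are the means of $\cosh(c\lambda)$ and $e^{c\lambda}/2$ under the probability measure proportional to $e^{-\lambda m}\nu(\mathrm d\lambda)$. Their derivatives in $m$ are minus the covariances of these nondecreasing functions with $\lambda$, so both ratios are nonincreasing. As $m$ grows, the third factor equals the first ratio, then the second, and then zero. It is therefore nonincreasing.

For the remaining parts, $s<r$, and we use (1) with $r$ and $s$ exchanged. Now $m=\sqrt{r^2-s^2(1-\omega_1^2)}$ is nonincreasing and concave in $s$, and $c=s|\omega_1|$ is nondecreasing. Since $\kappa$ is nonincreasing and convex, $\kappa(m-c)+\kappa(m+c)$ is nondecreasing in $s$. So is $r/m$, and this proves the second part.

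Finally, $\rho=m-s\omega_1$ is concave in $s$ and satisfies $\rho^2+2s\omega_1\rho+s^2=r^2$. Therefore
$$
\partial_s\rho=-\frac{s+\omega_1\rho}{m}=-\frac{r^2+s^2-\rho^2}{2sm}.
$$
If $\rho\le a$ at some $s$ with $r^2+s^2\ge a^2$, then $\partial_s\rho\le0$ there. By concavity, $\rho$ is nonincreasing from that point on. Hence $\kappa^a(\rho)$ is nondecreasing on the stated range, which proves the third part. ∎

**Theorem 1.** *Assume that $u_2/u_1$ is nondecreasing. Then the following hold for every $n$.*

1. *The ratio $u_{n+1}/u_n$ is nondecreasing.*
2. *If $q$ satisfies A1, then $(qu)^{*n}/u_n$ is nonincreasing.*
3. *In Case S, $\mathrm E[\Phi(Y_1,\dots,Y_n)\mid S_n=s]$ is nondecreasing in $s$ for every bounded Borel function $\Phi$ that is nondecreasing in each coordinate.*

The third part is the conclusion of Efron's theorem, with log-convex densities in place of log-concave ones.

*Proof.* For $n\ge2$ and $a,b\in(0,\infty]$, set
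$$
H_n(s;a,b)=\frac{(u_{n-1}^b*u^a)(s)}{u_n(s)}=P\big(|S_{n-1}|\le b,\ |Y_n|\le a\ \big|\ |S_n|=s\big).
$$
This is continuous in $s$. We also define
$$
T_nv=\frac{(vu_{n-1})*u}{u_n},
$$
which is the conditional expectation of $v(|S_{n-1}|)$ given $|S_n|$.

*Step 1. If $u_n/u$ is nondecreasing, then $H_n(\cdot\,;a,b)$ is nonincreasing on $(b,\infty)$.* For $s>b$,
$$
H_n(s;a,b)=\frac{u(s)}{u_n(s)}\int_0^b\frac{M(u^a;r,s)}{u(s)}\,P(|S_{n-1}|\in\mathrm dr),
$$
where in Case S we read $M(u^a;r,s)$ as $u^a(s-r)$. The integrand is nonincreasing in $s$, by log-convexity in Case S and by Lemma 2(1) in Case R.

*Step 2. Proof of the first part.* Assume again that $u_n/u$ is nondecreasing, and let $s<b$. In Case S, $H_n(s;\infty,b)=1$. In Case R,
$$
1-H_n(s;\infty,b)=\frac1{u_n(s)}\int_b^\infty M(u;r,s)\,P(|S_{n-1}|\in\mathrm dr),
$$
which is nondecreasing by Lemma 2(2). Together with Step 1, this shows that $H_n(\cdot\,;\infty,b)$ is nonincreasing on $(0,\infty)$ for every $b$. Hence $T_n$ preserves both nondecreasing and nonincreasing nonnegative functions.

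Now suppose that $u_j/u_{j-1}$ is nondecreasing for $2\le j\le n$. Then so is their product $u_n/u$, and therefore so is
$$
T_n(u_n/u_{n-1})=u_{n+1}/u_n .
$$
The first part follows by induction. In particular, the conclusions obtained so far hold for all $n$.

*Step 3. Every $H_n(\cdot\,;a,b)$ is nonincreasing on $(0,\infty)$.* When $b=\infty$, this follows from
$$
H_n(\cdot\,;a,\infty)=\frac{u^a*u_{n-1}}{u_n}=T_nT_{n-1}\cdots T_21_{(0,a]} .
$$
By Steps 1 and 2 and continuity, it remains to consider $s<b<\infty$ and $a<\infty$. In Case S we then have $H_n(s;a,b)=H_n(s;a,\infty)$. In Case R we split this range into two intervals.

Where $s^2\ge a^2-b^2$, write
$$
H_n(s;a,b)=H_n(s;a,\infty)-\frac1{u_n(s)}\int_b^\infty M(u^a;r,s)\,P(|S_{n-1}|\in\mathrm dr).
$$
Lemma 2(3) applies to every $r>b$, so the subtracted term is nondecreasing.

Where $s^2\le a^2-b^2$, write
$$
H_n(s;a,b)=H_n(s;\infty,b)-\frac1{u_n(s)}\int_{|z|>a}u(|z|)\,u_{n-1}^b(|se_1-z|)\,\mathrm dz .
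$$
Take $s<s'\le\sqrt{a^2-b^2}$. If the integrand is nonzero at $s$, then $|z|>a$ and $|se_1-z|\le b$. Thus
$$
2sz_1\ge a^2-b^2+s^2\ge s'^2+s^2\ge2ss' .
$$
It follows that $z_1\ge s'$, and so $|s'e_1-z|\le|se_1-z|$. The subtracted term is again nondecreasing.

*Step 4. Proof of the second part.* A nonincreasing function with values in $[0,1]$ is almost everywhere a mixture of indicators $1_{(0,b]}$ with $b\in[0,\infty]$. By Step 3, if $v$ and $q$ are two such functions, then $((vu_{n-1})*(qu))/u_n$ is another. The result follows by induction, taking $v=(qu)^{*(n-1)}/u_{n-1}$.

*Step 5. Proof of the third part.* We use a quantile coupling, following the pattern of Efron's induction. Let $Q_n(s,\cdot)$ be the quantile function of $S_{n-1}$ given $S_n=s$. Then $y\mapsto s-Q_n(s,1-y)$ is the conditional quantile function of $Y_n$. By Step 3, both conditional laws are stochastically nondecreasing in $s$. Thus, for a uniform random variable $U$, both $Q_n(s,U)$ and $s-Q_n(s,U)$ are nondecreasing in $s$.

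Use these as $S_{n-1}$ and $Y_n$, and split $S_{n-1}$ in the same way with an independent uniform variable. Continuing in this manner realizes the conditional law of $(Y_1,\dots,Y_n)$ by a vector that is coordinatewise nondecreasing in $s$. ∎

## 4 Main Results

The convolution $\ell*\ell$ diverges, so we renormalize it. For $s>0$, define
$$
\Psi(s)=\lim_{\epsilon\downarrow0}\int_{|z|>\epsilon}\left(\frac{\ell(|se_1-z|)}{\ell(s)}1_{[|z|<|se_1-z|]}-1\right)L(\mathrm dz).
$$
The limit exists locally uniformly, and $\Psi$ is continuous. This follows from a first order Taylor expansion in Case S, and from a second order expansion and symmetry in Case R. For a finite Lévy measure, the same formula would give $(\ell*\ell)/(2\ell)-L(\mathbb R^d)$.

**Theorem 2.** *Consider the following statements.*

1. *$X$ has monotone rejection.*
2. *$\mu^t\preceq\mu^{t'}$ whenever $0<t<t'$.*
3. *$\Psi$ is nondecreasing.*

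*In every dimension, 1 implies 2 and 2 implies 3. When $d=1$, the three statements are equivalent. In Case S, they are also equivalent to the following.*

4. *For all $0=t_0<\dots<t_m=t$ and every bounded, continuous, coordinatewise nondecreasing $\Phi$, the function*
$$
s\mapsto\mathrm E\big[\Phi(X_{t_1}-X_{t_0},\dots,X_{t_m}-X_{t_{m-1}})\mid X_t=s\big]
$$
*has a nondecreasing version.*

*Proof.* **1 implies 2.** Choose $p>0$ with $\int_0^1r^pk(r)\,\mathrm dr<\infty$; the choice $p=2$ always works. Set $c=t/t'$ and
$$
q_j(r)=ce^{-r^p/j}+(1-c)e^{-jr^p}.\tag{3}
$$
These functions satisfy A1 and A2, and they converge pointwise to $c$. Hence $\tilde\mu_j^{t'}\to\mu^t$, and $\tilde\mu_j^{t'}\preceq\mu^{t'}$ passes to the limit.

**2 implies 3.** Let $\mathcal A$ be the generator of $X$, and let $\varphi\in C_c^\infty(0,\infty)$, viewed as a function on $\mathbb R^d$. Both $\varphi$ and $\mathcal A\varphi$ belong to $C_0^2$, which is contained in the domain of $\mathcal A$ (Sato, 1999, Theorem 31.5). Thus
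$$
\mu^t(\varphi)=tL(\varphi)+\tfrac12t^2\mathcal A^2\varphi(0)+o(t^2),\qquad t\downarrow0.
$$
Let $L_\epsilon$ be the restriction of $L$ to $\{|z|>\epsilon\}$, and let $\mathcal A_\epsilon$ be the corresponding compound Poisson generator. By Taylor's formula, $\mathcal A_\epsilon\to\mathcal A$ in operator norm from $C_b^{j+2}$ to $C_b^j$. Hence $\mathcal A^2\varphi(0)$ is the limit of
$$
\mathcal A_\epsilon^2\varphi(0)=(L_\epsilon*L_\epsilon)(\varphi)-2L_\epsilon(\mathbb R^d)L_\epsilon(\varphi).
$$
At a point $se_1$ with $s>2\epsilon$, the density of $L_\epsilon*L_\epsilon$ is
$$
2\int_{\epsilon<|z|<|se_1-z|}\ell(|se_1-z|)L(\mathrm dz).
$$
It follows that
$$
\mathcal A^2\varphi(0)=2L(\varphi\Psi).\tag{4}
$$
Now take nonnegative, nonzero $\varphi_1,\varphi_2\in C_c^\infty(0,\infty)$, with the support of $\varphi_1$ to the left of that of $\varphi_2$. Then
$$
\log\frac{\mu^t(\varphi_2)}{\mu^t(\varphi_1)}=\log\frac{L(\varphi_2)}{L(\varphi_1)}+t\left(\frac{L(\varphi_2\Psi)}{L(\varphi_2)}-\frac{L(\varphi_1\Psi)}{L(\varphi_1)}\right)+o(t).
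$$
By statement 2, the left side is nondecreasing in $t$, so the coefficient of $t$ is nonnegative. Shrinking the two supports to points gives statement 3.

**3 implies 1 when $d=1$.** Set $\ell_\epsilon(x)=\ell(x+\epsilon)$ for $x>0$. We first show that $R=(\ell_\epsilon*\ell_\epsilon)/(2\ell_\epsilon)$ is nondecreasing.

Let $\beta=0$ in Case S and $\beta=1$ in Case R. Define
$$
D(y,z)=\partial_y\frac{\ell(y-z)+\beta\ell(y+z)}{\ell(y)}\quad(0<z<y),\qquad G(y,z)=\beta\,\partial_y\frac{\ell(y+z)}{\ell(y)}\quad(z>0).
$$
Log-convexity gives $G\ge0$, and it gives $D\le0$ in Case S. In Case R, $D\le0$ by the argument used for (2). Hence
$$
J(c)=\int_0^cD(y,z)\ell(z)\,\mathrm dz+\int_c^\infty G(y,z)\ell(z)\,\mathrm dz
$$
is nonincreasing in $c\in(0,y)$.

Locally uniformly in $y$, the function $G$ is bounded and $D=O(z^{1+\beta})$ as $z\downarrow0$. We may therefore differentiate
$$
\Psi(y)=\int_0^\infty\left(\frac{\ell(y-z)1_{[z<y/2]}+\beta\ell(y+z)}{\ell(y)}-1-\beta\right)\ell(z)\,\mathrm dz
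$$
to get
$$
\Psi'(y)=J(y/2)+\frac{\ell(y/2)^2}{2\ell(y)} .
$$
On the other hand, with $y=x+\epsilon$,
$$
R(x)=\int_0^\infty\frac{\ell(y-z)1_{[z<x/2]}+\beta\ell(y+z)}{\ell(y)}\,\ell(z+\epsilon)\,\mathrm dz,
$$
and so
$$
R'(x)=\int_0^{x/2}D(y,z)\ell(z+\epsilon)\,\mathrm dz+\int_{x/2}^\infty G(y,z)\ell(z+\epsilon)\,\mathrm dz+\frac{\ell(x/2+\epsilon)^2}{2\ell(y)} .
$$
Set $\theta=\ell(x/2+\epsilon)/\ell(x/2)$. By log-convexity, $\ell(z+\epsilon)\le\theta\ell(z)$ for $z\le x/2$, and the reverse inequality holds for $z\ge x/2$. Log-convexity also gives
$$
\ell(x/2+\epsilon)^2=\theta\,\ell(x/2)\ell(x/2+\epsilon)\ge\theta\,\ell(y/2)^2 .
$$
Combining these facts with $J(x/2)\ge J(y/2)$, we obtain
$$
R'(x)\ge\theta\left(J(x/2)+\frac{\ell(y/2)^2}{2\ell(y)}\right)\ge\theta\,\Psi'(y)\ge0 .
$$

Now fix $t>0$, and choose $\epsilon_n\downarrow0$ so that $t\int_{\epsilon_n}^\infty k(r)\,\mathrm dr=n$. Let $\pi_n$ be the probability measure with density $(t/n)\ell_{\epsilon_n}$. It satisfies the assumptions of Theorem 1. Since $\ell_{\epsilon_n}\uparrow\ell$, we have $n(\hat\pi_n-1)\to tC_\mu$, and hence $\pi_n^{*n}\to\mu^t$. Theorem 1(2) and Lemma 1 now give statement 1.

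**3 implies 4 in Case S.** After adding a constant, we may assume that $\Phi\ge1$. Take the walk with step law $\pi_n$, and split its first $n$ steps into consecutive blocks that end at the indices $\lfloor nt_j/t\rfloor$. Let $\Phi_n$ be $\Phi$ evaluated at the block sums. Theorem 1(3) gives
$$
P(S_n\in\cdot)\preceq\mathrm E[\Phi_n;\,S_n\in\cdot].
$$
The block sums converge jointly in law to the increments of $X$. Both measures therefore converge weakly, and statement 4 follows.

**4 implies 1 in Case S.** Apply Lemma 1 with $\pi_n=\mu^{t/n}$. Its hypothesis is statement 4 for $\Phi(y)=-\prod_{j=1}^nq(y_j)$. ∎

## 5 Tempered Stable Distributions

We now take $k(r)=Cr^{-1-\alpha}$ with $C>0$. Here $\alpha\in(0,1)$ in Case S and $\alpha\in(0,2)$ in Case R.

**Theorem 3.**

1. *An $\alpha$-stable subordinator has monotone rejection if and only if $\alpha\le1/2$.*
2. *For every $d\ge1$, a rotationally invariant $\alpha$-stable process on $\mathbb R^d$ has monotone rejection if and only if $\alpha\le1$.*
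3. *If $\alpha$ exceeds the relevant threshold, then, for every $t>0$ and every $p>\alpha$, there is a tempering function of the form (3) for which $w_t$ is not nonincreasing.*

The functions in (3) give $p$-tempered $\alpha$-stable distributions. Thus the failure occurs within the standard class.

*Proof.* We start with subordinators. For $\gamma>0$, the beta integral gives
$$
\frac{\Gamma(\gamma)^2}{2\Gamma(2\gamma)}=\int_0^{1/2}\big((1-v)^{\gamma-1}-1\big)v^{\gamma-1}\,\mathrm dv+\frac{2^{-\gamma}}\gamma .
$$
By analytic continuation, this also holds for $\gamma\in(-1,0)$. Taking $\gamma=-\alpha$ and substituting $z=sv$ in the definition of $\Psi$, we get
$$
\Psi(s)=\frac{C\,\Gamma(-\alpha)^2}{2\Gamma(-2\alpha)}\,s^{-\alpha}.\tag{5}
$$
The coefficient is negative for $\alpha<1/2$, zero for $\alpha=1/2$, and positive for $\alpha>1/2$. The first part now follows from Theorem 2.

Next, consider Case R with $\alpha\le1$. Write $X_t=B_{\tau_t}$, where $B$ is a Brownian motion and $\tau$ is an independent $\alpha/2$-stable subordinator. By the first part and Theorem 2, the density of $\tau_t$ at $v$, which is positive and continuous, is TP$_2$ in $(t,v)$. The Gaussian kernel $(2\pi v)^{-d/2}e^{-s^2/(2v)}$ is TP$_2$ in $(v,s)$. The composition of two TP$_2$ kernels is TP$_2$ (Karlin, 1968), so $f_t(s)$ is TP$_2$ in $(t,s)$.

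Fix $t>0$. Let $W$ be a standard exponential random variable independent of $X$, and let $\pi_n$ be the law of $X_{tW/n}$. Then $\pi_n^{*n}$ is the law of $X$ at the independent time $t(W_1+\dots+W_n)/n$, where the $W_i$ are iid copies of $W$. Hence $\pi_n^{*n}\to\mu^t$.

We check that $\pi_n$ satisfies the assumptions of Theorem 1. By self-similarity, $|X_{tW/n}|$ has the law of $W^{1/\alpha}|X_{t/n}|$. The density $\alpha r^{\alpha-1}e^{-r^\alpha}$ of $W^{1/\alpha}$ is completely monotone, because $\alpha\le1$. This property is preserved by scale mixtures, so the radial density of $\pi_n$ is completely monotone. Further,
$$
\frac{u_2(s)}{u_1(s)}=\frac{\int_0^\infty ve^{-v}f_{tv/n}(s)\,\mathrm dv}{\int_0^\infty e^{-v}f_{tv/n}(s)\,\mathrm dv},
$$
which is nondecreasing in $s$ by the TP$_2$ property. Theorem 1(2) and Lemma 1 show that $X$ has monotone rejection.

Now consider Case R with $\alpha\in(1,2)$. Here $\mathcal A^2$ is a positive multiple of the Fourier multiplier $|z|^{2\alpha}$. Away from the origin, the kernel of this multiplier is
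$$
\frac{4^\alpha\,\Gamma(\alpha+d/2)}{\pi^{d/2}\,\Gamma(-\alpha)}\,|x|^{-d-2\alpha},
$$
see Gelfand and Shilov (1964, Chapter II). Since $\Gamma(-\alpha)>0$, equation (4) shows that $\Psi$ is a positive multiple of $s^{-\alpha}$. It is strictly decreasing, so Theorem 2 completes the proof of the second part.

For the third part, Theorem 2 shows that $\mu^{ct}\preceq\mu^t$ fails for some $c\in(0,1)$ and some $t>0$. By self-similarity, it fails for this $c$ and every $t>0$. If $p>\alpha$, then the functions in (3) satisfy A2, and $\tilde\mu_j^t\to\mu^{ct}$. Hence $\tilde\mu_j^t\preceq\mu^t$ fails for all large $j$. ∎

**Remark 1.** Consider the symmetric $p$-tempered $\alpha$-stable laws on $\mathbb R$ with $p\le1$. For these, Assumption A2 forces $\alpha<p$ (Grabchak, 2018, Proposition 2). Thus the acceptance function is nonincreasing whenever the sampler applies. This covers all of the simulations in that paper.

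**Remark 2.** The original process need not be stable. Let $d=1$ and $\ell(r)=Cr^{-1-\alpha}e^{-\lambda r}$, with $\lambda>0$ and $\alpha\in[0,1)$. In Case S, up to an additive constant, $\Psi$ is given by (5) when $\alpha>0$ and by $C\log s$ when $\alpha=0$. In Case R, there is the additional term
$$
C\int_0^\infty\big((1+z/s)^{-1-\alpha}e^{-\lambda z}-1\big)z^{-1-\alpha}e^{-\lambda z}\,\mathrm dz,
$$
whose derivative is positive and $O(s^{-2})$ as $s\to\infty$. In both cases, then, rejection is monotone if and only if $\alpha\le1/2$. This includes the gamma and symmetric variance gamma processes.

**Remark 3.** For $d\ge2$, we have proved that monotonicity of $\Psi$ is necessary throughout Case R, but that it is sufficient only for stable processes. We do not know whether it is always sufficient.

## 6 Rejection Sampling

Assume that $X$ has monotone rejection, and fix a nonincreasing version of $w_t$. Then $\tilde\mu^t$ is the law of $X_t$ conditioned on $|X_t|\le Z$, where $Z$ is an independent threshold in $[0,\infty]$ with $P(Z\ge r)=w_t(r)$ for almost every $r>0$.

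Monotonicity also reduces the main cost of the sampler, which is the evaluation of $f_t$ and $\tilde f_t$. Earlier evaluations can serve as squeezes (Devroye, 1986), updated adaptively in the spirit of Gilks and Wild (1992). Unlike interpolation on a grid, this introduces no error. We keep a list of pairs $(r,w_t(r))$, which is initially empty.

**Algorithm 1.**

**Step 1.** Draw $Y\sim f_t$ and an independent uniform random variable $U$ on $(0,1)$.

**Step 2.** If some listed $r\ge|Y|$ has $U\le w_t(r)$, accept $Y$. If some listed $r\le|Y|$ has $U>w_t(r)$, reject $Y$.

**Step 3.** If neither holds, evaluate $w_t(|Y|)$ and add the new pair to the list. Accept $Y$ if and only if $U\le w_t(|Y|)$.

**Proposition 1.** *The values accepted by Algorithm 1 are iid with law $\tilde\mu^t$. In $n$ iterations, the expected number of evaluations of $w_t$ is at most $8\sqrt n$.*

*Proof.* By monotonicity, $Y$ is accepted exactly when $U\le w_t(|Y|)$. This gives the first claim.

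Let $F$ be the distribution function of $|X_t|$. The points $(F(|Y_i|),U_i)$ are iid uniform on the unit square. The acceptance region $A$ is a lower set for the coordinatewise order. If a point lies below an earlier accepted point in this order, then it is accepted in Step 2.

For $z\in A$, let $\delta(z)=\sup\{\delta:z+(\delta,\delta)\in A\}$. The open square with opposite corners $z$ and $z+(\delta(z),\delta(z))$ lies in $A$. Integrating along the diagonals, we see that the probability that iteration $i$ ends with an acceptance in Step 3 is at most
$$
\int_A(1-\delta(z)^2)^{i-1}\,\mathrm dz\le2\int_0^1(1-\delta^2)^{i-1}\,\mathrm d\delta=2\prod_{j=1}^{i-1}\frac{2j}{2j+1}\le\frac2{\sqrt i}.
$$
The last inequality uses $2j/(2j+1)\le\sqrt{j/(j+1)}$. The same bound holds for rejections, with the order reversed. Summing over $i\le n$ gives the result. ∎

For example, one experiment in Grabchak (2018) evaluates the two densities at $30000$ proposals. Algorithm 1 makes the same decisions with at most $1386$ evaluations of $w_t$ on average.

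## References

Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36, 272–279.

Fleurat, W. (2024). Growing conditioned BGW trees with log-concave offspring distributions. arXiv:2411.03065.

Gelfand, I. M. and Shilov, G. E. (1964). *Generalized Functions, Volume 1*. Academic Press.

Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Applied Statistics* 41, 337–348.

Grabchak, M. (2018). Rejection sampling for tempered Lévy processes. arXiv:1806.00671.

Grabchak, M. (2020). An exact method for simulating rapidly decreasing tempered stable distributions. arXiv:2009.05696.

Grabchak, M. (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

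Rafferty, T., Chleboun, P., and Grosskinsky, S. (2018). Monotonicity and condensation in homogeneous stochastic particle systems. arXiv:1505.02049.

Rosiński, J. (2007). Tempering stable processes. *Stochastic Processes and their Applications* 117, 677–707.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Saumard, A. and Wellner, J. A. (2018). Efron's monotonicity property for measures on $\mathbb R^2$. arXiv:1707.04472.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Simon, T. (2011). Multiplicative strong unimodality for positive stable laws. arXiv:1002.4977.

Simon, T. (2014). Total positivity in stable semigroups. arXiv:1412.0132.

Tweedie, M. C. K. (1984). An index which distinguishes between some important exponential families. In *Statistics: Applications and New Directions*, 579–604. Indian Statistical Institute.
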